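# Greedy Bases and Approximation of Classes with Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how two properties of an unconditional basis of $L_p(\mathbb T^d)$, $d\ge2$, $1<p<\infty$, $p\ne2$, restrict each other. One is the efficiency of the greedy algorithm for individual functions. The other is the rate of $m$-term approximation of the mixed smoothness classes $MW^r_q$ and $MH^r_q$, $1<q<\infty$, $r>(1/q-1/p)_+$. For $\alpha\ge0$ and $0<\gamma<1$ we prove that some unconditional basis has Lebesgue constants $O((\log m)^{\alpha|1/2-1/p|})$ and errors at most $m^{-r}\exp(O((\log m)^\gamma))$ if and only if $\alpha+d\gamma\ge d-1$.

The examples are orthonormal tensor product bases of trigonometric polynomials. The lower bound requires neither orthogonality nor tensor product structure. In particular, the best exponent $\gamma$ for a greedy basis is $1-1/d$.

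## 1. Introduction

A basis used for nonlinear approximation can be judged in two ways. We may ask how close the greedy algorithm comes to the best $m$-term approximation of each function. We may also ask how small the best $m$-term approximation is on a given class. In one variable, wavelets do well in both respects. This paper shows that for functions of several variables with mixed smoothness the two requirements conflict, and it determines which exponents are compatible.

Let $\Phi=\{\varphi_j\}$ be a basis of $L_p(\mathbb T^d)$. Denote by $\sigma_m(f,\Phi)_p$ the error of best $m$-term approximation of $f$, and by $\sigma_m(F,\Phi)_p$ its supremum over a class $F$. The greedy approximant $G_m^p(f,\Phi)$ is the sum of $m$ terms of the expansion of $f$ with the largest $L_p$-norms. The Lebesgue constant $L_m(\Phi)_p$ is the least number for which
$$\|f-G^p_m(f,\Phi)\|_p\le L_m(\Phi)_p\,\sigma_m(f,\Phi)_p$$
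for all $f$ and all ways of breaking ties. The basis is called *greedy* if these constants are bounded. Every greedy basis is unconditional [KT].

We consider the classes $MW^r_q$ and $MH^r_q$ of periodic functions with bounded mixed derivative and bounded mixed difference, as in Temlyakov's paper [T]. Unless stated otherwise,
$$d\ge2,\quad 1<p,q<\infty,\quad p\ne2,\quad r>(1/q-1/p)_+,\quad F=MW^r_q\ \text{ or }\ MH^r_q. \tag{1.1}$$
We put $\theta:=|1/2-1/p|$.

Temlyakov [T] studied the tensor product $U^d$ of an orthonormal system $U$ of shifted Dirichlet kernels. For large enough $r$ he proved
$$\sigma_m(MW^r_q,U^d)_p\asymp m^{-r}(\log m)^{(d-1)r},\qquad \sigma_m(MH^r_q,U^d)_p\asymp m^{-r}(\log m)^{(d-1)(r+1/2)},$$
and he showed that no orthonormal basis does better when $p\ge2$. The same basis has a defect on individual functions:
$$L_m(U^d)_p\asymp(\log m)^{(d-1)\theta}. \tag{1.2}$$
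The lower estimate is in [T, Section 5], and the upper one follows from [W1] and [W2]. The upper estimate extends to the tensor powers of every univariate greedy basis [KPT]; see also [DGHKT, Section 7].

The tensor product structure alone does not force (1.2). Kamont [Ka] found a general Haar system all of whose tensor powers are greedy. This suggests the following question. *Is the defect (1.2) forced by efficiency on the classes $F$, and how much of that efficiency must be given up to reduce it?* We know of no earlier result that prevents a greedy basis from being as efficient on $F$ as $U^d$.

For $\alpha\ge0$, $0<\gamma<1$ and $b>0$, consider two conditions on $\Phi$, required for all $m\ge2$:
$$L_m(\Phi)_p\ll(\log m)^{\alpha\theta}, \tag{L}$$
$$\sigma_m(F,\Phi)_p\ll m^{-r}2^{b(\log m)^\gamma}. \tag{A}$$
Our main result (Theorems 2.1 and 4.1) says that, under (1.1), *an unconditional basis satisfying (L), and (A) with some $b$, exists if and only if*
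$$\alpha+d\gamma\ge d-1. \tag{1.3}$$

Both ends of the boundary line are of interest. Letting $\gamma\to0$, we find that no unconditional basis with errors $m^{-r}(\log m)^{O(1)}$ on $F$ can lower the exponent in (1.2). Taking $\alpha=0$, we obtain a greedy basis with
$$\sigma_m(F,\Phi)_p\ll m^{-r}2^{b(\log m)^{1-1/d}},$$
and no greedy basis admits a smaller exponent than $1-1/d$. For a tensor product of unconditional bases on the boundary line, we also show that $b$ cannot be arbitrarily small (Theorem 5.1).

Our examples follow Kamont in using a general Haar system. The additional device is to let the scale vary from point to point within each generation. The lower bound starts from the change of density technique of Johnson and Jones [JJ] and Rubio de Francia [R]. It assigns to each point short lists of dyadic rectangles, in the spirit of Kalton's representation of operators [Kl]. We then decompose Shannon entropy over scales, as in the method of local entropy averages [HS].

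We end this section with notation. We identify $\mathbb T^d$ with $[0,1)^d$, and logarithms are to the base 2. A dyadic interval of length $2^{-u}$ has *depth* $u$. The *shape* of a dyadic rectangle is the vector $s$ of the depths of its sides. The set of rectangles of shape $s$ is $D_s$, and $|s|:=s_1+\dots+s_d$. If $R\in D_s$ and $u\le s$, then $R|_u$ is the element of $D_u$ containing $R$.

The class $MW^r_q$ consists of the convolutions of the tensor product Bernoulli kernel of order $r$ with the unit ball of $L_q$. About $MH^r_q$ we use only two facts (see [T]). It contains a multiple of $MW_q^r$, and the dyadic Fourier blocks of its elements satisfy $\|\delta_s(f)\|_q\ll2^{-r|s|}$.

The system $U=\{U_I\}$ is indexed by all dyadic intervals. Here $U_{[0,1)}=1$, and the $U_I$ of depth $k+1$ span the harmonics with $2^k\le|\nu|<2^{k+1}$. Let $H_I$ be the $L_2$-normalized Haar function of mean zero on $I$. Then
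$$\Big\|\sum c_IU_I\Big\|_p\asymp\Big\|\sum c_IH_I\Big\|_p,\qquad 1<p<\infty; \tag{1.4}$$
see [W1] and [T]. With this indexing, the upper estimate follows from the Littlewood–Paley, vector-valued Riesz and Fefferman–Stein inequalities, and the lower one follows by duality.

## 2. The Upper Estimates

Fix $0<\gamma<1$. Let $g_k$ be the largest power of 2 not exceeding $k^{\gamma/(1-\gamma)}$, and put $n_0:=0$, $n_k:=n_{k-1}+2g_k$. Then $g_k\asymp n_k^\gamma$.

We define partitions $\mathcal F_k$ of $[0,1)$, beginning with $\mathcal F_0:=\{[0,1)\}$. To get $\mathcal F_k$, cut every dyadic interval of depth $n_{k-1}$ into $g_k$ equal parts. Then cut the $l$th part into dyadic intervals of depth $n_{k-1}+g_k+l$, $l=1,\dots,g_k$.

Each $I\in\mathcal F_k$ lies in a parent $\hat I\in\mathcal F_{k-1}$. A given depth occurs in at most one $\mathcal F_k$, and there it occupies the fraction $1/g_k$ of every parent. Hence, with $\mathcal F:=\bigcup_{k\ge1}\mathcal F_k$, we have pointwise
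$$\sum_{I\in\mathcal F,\ |I|=2^{-u}}\frac{|I|}{|\hat I|}\,\chi_{\hat I}\ll u^{-\gamma},\qquad u\ge1. \tag{2.1}$$

For $A\in\mathcal F_{k-1}$, list its children $I_1,\dots,I_K\in\mathcal F_k$ in order of nondecreasing length. Put $T_l:=I_l\cup\dots\cup I_K$ and
$$h_{I_l}:=\beta_l\Big(\chi_{I_l}-\frac{|I_l|}{|T_l|}\chi_{T_l}\Big),\qquad l<K,$$
where $\beta_l>0$ is chosen so that $\|h_{I_l}\|_2=1$. Since $|I_l|\le|T_l|/2$, we have $\beta_l\asymp|I_l|^{-1/2}$. These functions form an orthonormal basis of the space $V_A$ of functions that are supported on $A$, constant on its children, and of mean zero.

Each $h_I$ is a finite combination of Haar functions. Let $\psi_I$ be its image under the unitary map $H_J\mapsto U_J$. Then $\Psi:=\{\psi_I\}$ is an orthonormal basis of $L_2(\mathbb T)$ consisting of trigonometric polynomials.

**Lemma 2.1.** *For $1<p<\infty$ the system $\Psi$ is an unconditional basis of $L_p$, and $\|\psi_I\|_p\asymp|I|^{1/p-1/2}$. For $p\ge2$ and $a_I\ge0$,*
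$$\int\Big(\sum a_I|\psi_I|^2\Big)^{p/2}\asymp\sum a_I^{p/2}|I|^{1-p/2}+\int\Big(\sum a_I\frac{\chi_{\hat I}}{|\hat I|}\Big)^{p/2}. \tag{2.2}$$
*Every $U_J$ of depth at most $N$, $N\ge1$, is a combination of at most $2^{CN^\gamma}$ elements of $\Psi$.*

**Proof.** Fix a parent $A$ and put $\phi:=\sum c_l\beta_l\chi_{I_l}$. Then
$$\sum c_lh_{I_l}=\phi-\sum_l\frac{\chi_{T_l}}{|T_l|}\int_{I_l}\phi.$$
The adjoint of the last operator is dominated by the maximal function of the nested sets $T_l$. By Doob's inequality, the operator is therefore bounded in $L_p$. This proves the upper estimate in
$$\Big\|\sum c_lh_{I_l}\Big\|_p^p\asymp\sum|c_l|^p|I_l|^{1-p/2},\qquad1<p<\infty.$$
The lower estimate follows from the upper one for $p'$ by orthonormality and duality.

The sums over successive generations are martingale differences $d_k$. For $p\ge2$ the Burkholder–Rosenthal inequality [B] states that
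$$\Big\|\sum d_k\Big\|_p^p\asymp\sum\|d_k\|_p^p+\Big\|\Big(\sum\mathbb E_{k-1}|d_k|^2\Big)^{1/2}\Big\|_p^p.$$
Together with (1.4), it shows that $\|\sum c_I\psi_I\|_p^p$ is equivalent to the right side of (2.2) with $a_I=|c_I|^2$. This gives unconditionality for $p\ge2$, and for $p<2$ by duality. Khintchine's inequality then gives (2.2).

Finally, let $k$ be the largest number such that $J$ lies in some $A\in\mathcal F_{k-1}$. Then $H_J\in V_A$. If $k\ge2$, then $n_{k-2}\le N$ and $\dim V_A\le2^{n_k-n_{k-2}}\le2^{CN^\gamma}$. If $k=1$, the dimension is bounded. ■

For a product $R$ of intervals from $\mathcal F$, let $\hat R$ be the product of their parents.

**Lemma 2.2.** *Let $p>2$, $\alpha\ge0$, $m\ge2$, and let (1.3) hold. If $1\le k\le d$ and $\Gamma\subset\mathcal F^k$ has at most $m$ elements, then*
$$\int\Big(\sum_{R\in\Gamma}|R|^{1-2/p}\frac{\chi_{\hat R}}{|\hat R|}\Big)^{p/2}\ll(\log m)^{\alpha(p/2-1)}\,\#\Gamma .$$

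**Proof.** Put $\Delta:=(\log m)^\alpha$ and
$$u_n:=\sum_{R\in\Gamma,\ |R|=2^{-n}}\frac{|R|}{|\hat R|}\chi_{\hat R}.$$
Then $\sum_n2^n\int u_n=\#\Gamma$. We first prove
$$\int u_n^p\ll\Delta^{p-1}\int u_n. \tag{2.3}$$
It suffices to show that the mean of $u_n^{p-1}$ over $\hat R$ is $\ll\Delta^{p-1}$ for each $R$ occurring in $u_n$. Let $R$ have shape $s$. We divide the rectangles $R'$ occurring in $u_n$ into three groups.

The rectangles with $|R'|\le|\hat R'|/m$ contribute at most 1 to $u_n$.

The rectangles with $|\hat R'\cap\hat R|\le m^{-p}|\hat R|$ contribute at most $m$, and do so on a part of $\hat R$ of relative measure at most $m^{1-p}$. So the mean of the $(p-1)$th power of their contribution is at most 1.

For each remaining rectangle, the shape $s'$ satisfies $s_i'\le s_i+(p+1)\log m$ for all $i$. Since $|s'|=|s|$, we get $|s_i'-s_i|\le N:=\lceil d(p+1)\log m\rceil$. Put $z_i:=s_i'-\max(0,s_i-N-1)$. Then $1\le z_i\le s_i'$, and $Z:=\sum z_i\ll N$ does not depend on $s'$. By (2.1), this group contributes at most a constant times
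$$\sum_{z_1+\dots+z_k=Z}(z_1\cdots z_k)^{-\gamma}\ll Z^{k(1-\gamma)-1}\ll\Delta.$$
Here we used that some $z_i$ is at least $Z/k$, and that $k(1-\gamma)-1\le\alpha$. This proves (2.3).

Next, for numbers $x_n\ge0$ we have
$$\Big(\sum2^{2n/p}x_n\Big)^{p/2}\ll S:=\sum2^n(x_n+x_n^p).$$
Indeed, use $x_n\le(S2^{-n})^{1/p}$ when $2^n\le S$ and $x_n\le S2^{-n}$ otherwise, and sum two geometric series. Applying this with $x_n=u_n/\Delta$, integrating, and using (2.3), we obtain the lemma. ■

**Theorem 2.1.** *Assume (1.1), $\alpha\ge0$, $0<\gamma<1$ and $\alpha+d\gamma\ge d-1$. Then $\Psi^d$ is an unconditional basis of $L_p(\mathbb T^d)$ that satisfies (L), and satisfies (A) with some $b$. The system $\Psi$ depends only on $\gamma$.*

**Proof.** By Fubini's theorem and Khintchine's inequality, $\Psi^d=\{\psi_R\}$ is unconditional and
$$\Big\|\sum c_R\psi_R\Big\|_p\asymp\Big\|\Big(\sum|c_R\psi_R|^2\Big)^{1/2}\Big\|_p. \tag{2.4}$$
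Let $\#\Lambda\le m$ and $f_{\Lambda,p}:=\sum_{R\in\Lambda}\psi_R/\|\psi_R\|_p$.

Suppose first that $p>2$. Apply (2.2) in each variable in turn, with $a_R=|R|^{1-2/p}$. This bounds $\|f_{\Lambda,p}\|_p^p$ by $2^d$ terms, one for each set $e$ of variables in which the integral on the right of (2.2) is chosen. In the other variables the powers of $|I|$ cancel. The term for $e=\emptyset$ is thus $\#\Lambda$. Every other term is a sum, over the sides outside $e$, of the integrals from Lemma 2.2 for the corresponding sections of $\Lambda$. Hence
$$(\#\Lambda)^{1/p}\ll\|f_{\Lambda,p}\|_p\ll(\#\Lambda)^{1/p}(\log m)^{\alpha\theta},$$
where the lower estimate is immediate from (2.4).

For $p<2$, relation (2.4) gives $\|f_{\Lambda,p}\|_p\ll(\#\Lambda)^{1/p}$. Pairing with $f_{\Lambda,p'}$ gives $\|f_{\Lambda,p}\|_p\gg(\#\Lambda)^{1/p}(\log m)^{-\alpha\theta}$.

For an unconditional basis, $L_m$ is at most a constant times the largest ratio $\|f_{\Lambda,p}\|_p/\|f_{\Lambda',p}\|_p$ with $\#\Lambda=\#\Lambda'\le m$; see [KT] and [W2]. This proves (L).

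In proving (A) we may assume that $f\in MH^r_q$ and $q\le p$. Put $\rho:=r-1/q+1/p>0$ and $f_R:=\langle f,U_R\rangle$. By [T, (1.16), (1.17), (2.1)],
$$\Big(\sum_{R\in D_s}\|f_RU_R\|_p^q\Big)^{1/q}\ll2^{-\rho|s|},$$
and the $L_p$-norm of a sum over one $D_s$ is at most a constant times the $\ell_p$-norm of the $L_p$-norms of its terms.

Given $K\ge2$, retain the $K$ largest terms of every shape with $|s|\le(r/\rho)\log K$. The remainder of such a shape is zero if $2^{|s|}\le K$, and has norm $\ll K^{1/p-1/q}2^{-\rho|s|}$ otherwise. Adding the discarded shapes, we get a total error $\ll K^{-r}(\log K)^{d-1}$. By Lemma 2.1, the retained part is a combination of $\ll K2^{C(\log K)^\gamma}$ elements of $\Psi^d$. This gives (A). ■

## 3. A Random Rectangle Associated with a Basis

In this section $d\ge1$, and $\Phi$ is a normalized unconditional basis of $L_p(\mathbb T^d)$, $p\ne2$. Write $(f,g):=\int fg$, and let $\varphi_j^*\in L_{p'}$ be the coefficient functionals. Constants may depend on $\Phi,d,p,q,r,\alpha,\gamma$, but not on $b$ or on the parameters $n,t,B,M$ introduced below.

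Put $p^*:=\max(p,p')$ and $\tau:=p^*/(p^*-2)$. Then $\tau$ is conjugate to $p^*/2$, and
$$\theta=\frac1{2\tau},\qquad \frac1{p^*}+\frac12+\theta=1. \tag{3.1}$$
Let $(e_j,e_j^*)$ be $(\varphi_j,\varphi_j^*)$ if $p>2$, and $(\varphi_j^*,\varphi_j)$ if $p<2$. In both cases $\{e_j\}$ is an unconditional basis of $L_{p^*}$ with $\|e_j\|_{p^*}\asymp1$. Define
$$Sf:=\Big(\sum|(f,e_j^*)e_j|^2\Big)^{1/2},\qquad S^*f:=\Big(\sum|(f,e_j)e^*_j|^2\Big)^{1/2}.$$
Unconditionality and the Khintchine–Kahane inequalities give, for finite families $\{f_i\}$,
$$\Big\|\sum(Sf_i)^2\Big\|_{p^*/2}\asymp\Big\|\sum|f_i|^2\Big\|_{p^*/2}. \tag{3.2}$$
For a weight $W$ we write $W(j):=\int|e_j|^2W$. The first lemma is a version of the argument in [JJ] and [R].

**Lemma 3.1.** *For every dyadic rectangle $Q$ there is a weight $W=W_Q>0$ with $W\ge\chi_Q$ and $\int W^\tau\ll|Q|$ such that, for all bounded $f$,*
$$\int\frac{(S^*f)^2}{W}\ll\sum_j\frac{|(f,e_j)|^2}{W(j)}\ll\int\frac{|f|^2}{W}. \tag{3.3}$$
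*The constants do not depend on $Q$.*

**Proof.** Let $K$ be a constant for both sides of (3.2), and let $0\le w\in L_\tau$. For every finite family there is $w'\ge0$ with $\|w'\|_\tau\le K\|w\|_\tau$ and $\int\sum(Sf_i)^2w\le\int\sum|f_i|^2w'$. These inequalities are affine in $w'$ and closed under convex combinations, and $w'$ ranges over a weakly compact convex set. By the minimax theorem, a single $w'$ gives $\int(Sf)^2w\le\int|f|^2w'$ for all $f\in L_{p^*}$. In the same way we find $w''$, with the same norm bound, such that $\int|f|^2w\le\int(Sf)^2w''$.

Put $w_0:=\chi_Q+|Q|^{1/\tau}$, $w_{k+1}:=w_k'+w_k''$ and $W:=\sum(4K)^{-k}w_k$. Then $\|W\|_\tau\le2\|w_0\|_\tau$ and
$$\int|f|^2W\asymp\int(Sf)^2W=\sum_j|(f,e_j^*)|^2W(j).$$
The spaces $L_2(W)$ and $L_2(1/W)$ are dual to each other. Dualizing the two sides of this equivalence gives the second inequality in (3.3) and the bound $\int|e_j^*|^2/W\ll1/W(j)$. This bound implies the first inequality in (3.3). ■

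Let $V:=W_{[0,1)^d}\ge1$. Define a finite measure $\lambda$ on $\mathbb T^d$ and a measure $\mu$ on the indices by
$$d\lambda:=V^\tau dy,\qquad \mu(E):=\sum_{j\in E}V(j)^\tau.$$
Condition (L) enters only through the next lemma.

**Lemma 3.2.** *Assume (L). If $W\ge0$ and $\|W\|_\tau\ll1$, then for every finite nonempty set $E$,*
$$\sum_{j\in E}W(j)^\tau\ll(\log2\#E)^{1+\alpha}.$$

**Proof.** For disjoint sets $A,A'$ of size $m$, the definition of $L_m$ gives $\|\sum_A\varphi_j\|_p\le L_m\|\sum_{A'}\varphi_j\|_p$. By the theorem of Kadec and Pełczyński [KP], $\Phi$ has a subsequence equivalent to the unit vector basis of $\ell_p$. Taking one of the two sets from this subsequence, we get
$$m^{1/p}(\log2m)^{-\alpha\theta}\ll\Big\|\sum_A\varphi_j\Big\|_p\ll m^{1/p}(\log2m)^{\alpha\theta}.$$
The left inequality shows that the $k$th largest coefficient of a function of norm 1 is $\ll k^{-1/p}(\log2k)^{\alpha\theta}$. Hence $\|\sum_A\varphi_j^*\|_{p'}\ll m^{1/p'}(\log2m)^{\alpha\theta}$. For both $p>2$ and $p<2$ we conclude that
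$$\sum_{j\in A}W(j)\le\|W\|_\tau\Big\|\sum_A|e_j|^2\Big\|_{p^*/2}\ll m^{1-1/\tau}(\log2m)^{\alpha/\tau}.$$
Therefore the $m$th largest of the numbers $W(j)^\tau$ is $\ll(\log2m)^\alpha/m$. It remains to sum over $m$. ■

Fix a real function in $C_0^\infty((0,1)^d)$ of $L_2$-norm 1. From now on, $f_R$ denotes this function transplanted affinely to the dyadic rectangle $R$. Thus $|f_R|\ll\chi_R$ and $\int f_R^2=|R|$. For a shape $t$, define a measure on the triples $(R,j,y)$ with $R\in D_t$ by
$$\kappa_t(R,j,dy):=|(f_R,e_j^*)(f_R,e_j)|\,|e_j(y)e_j^*(y)|\,dy.$$
It does not change if $e_j$ and $e_j^*$ are interchanged.

We have $1\le\int|e_je_j^*|\ll1$ and $\sum_j(f_R,e_j^*)(f_R,e_j)=|R|$. So the mass of a fixed $R$ is at least $|R|$. It is at most
$$\int Sf_R\,S^*f_R\ll\|f_R\|_p\|f_R\|_{p'}\ll|R|.$$

**Lemma 3.3.** *Assume (A), and put $g:=\lceil2(d+1)r^{-1}bn^\gamma\rceil$. For all large $n$ and each $t\in\{0,\dots,n-1\}^d$ there is a set $\Lambda_t$ of indices with $\#\Lambda_t\le2^{|t|+g}$ and $\kappa_t\{j\in\Lambda_t\}\ge1/2$.*

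**Proof.** For independent random signs $\varepsilon=(\varepsilon_R)$ put $f_\varepsilon:=\sum_{R\in D_t}\varepsilon_Rf_R$. Fix an integer $l>r$. The bounds on the derivatives of $f_\varepsilon$ give $\|\delta_s(f_\varepsilon)\|_q\ll\prod_i\min(1,2^{l(t_i-s_i)})$. Hence $\sum_s2^{r|s|}\|\delta_s(f_\varepsilon)\|_q\ll2^{r|t|}$, and so $c2^{-r|t|}f_\varepsilon\in F$ for some $c>0$.

Take $m:=2^{|t|+g-3}$. By (A) and unconditionality there are sets $\Gamma(\varepsilon)$ of size at most $m$ such that
$$\Big\|\sum_{j\notin\Gamma(\varepsilon)}(f_\varepsilon,\varphi_j^*)\varphi_j\Big\|_p\le\delta_n,$$
where $\delta_n\to0$ does not depend on $t$ or $\varepsilon$. Let $\Lambda_t$ consist of those $j$ that belong to $\Gamma(\varepsilon)$ with probability greater than $1/8$. Then $\#\Lambda_t\le8m$.

Put $a_j^2:=\sum_R|(f_R,\varphi_j^*)|^2$ and $\tilde a_j^2:=\sum_R|(f_R,\varphi_j)|^2$. For $j\notin\Lambda_t$, the inequalities of Khintchine and Cauchy–Schwarz give
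$$\mathbb E\big[|(f_\varepsilon,\varphi_j^*)|\,\chi_{\{j\notin\Gamma(\varepsilon)\}}\big]\ge(3^{-1/2}-8^{-1/2})\,a_j.$$
With an independent sequence of signs $\varepsilon'$, unconditionality now yields
$$\kappa_t\{j\notin\Lambda_t\}\ll\sum_{j\notin\Lambda_t}a_j\tilde a_j\ll\mathbb E\sum_{j\notin\Gamma(\varepsilon)}|(f_\varepsilon,\varphi_j^*)(f_{\varepsilon'},\varphi_j)|\ll\delta_n.$$
Since the total mass of $\kappa_t$ is at least 1, the lemma follows. ■

We now define a random experiment. Choose $t$ uniformly in $\{0,\dots,n-1\}^d$. Then choose $(R,j,y)$ according to the normalized restriction of $\kappa_t$ to $\{j\in\Lambda_t\}$. Given $t$, the law of the triple is at most $2\kappa_t$. In particular,
$$\mathbb P(R=R_0\mid t)\ll|R_0|,\qquad R_0\in D_t. \tag{3.4}$$
The product form of $\kappa_t$ shows that
$$y\ \text{ and }\ R\ \text{ are conditionally independent given }\ j. \tag{3.5}$$
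Put $\Lambda:=\bigcup_t\Lambda_t$. We write $\mathbb H$ for Shannon entropy and $\mathbb I$ for mutual information; see [CT].

**Lemma 3.4.** *This experiment has the following properties.*

(a) *$\mathbb P(y\in E\mid t)\ll\lambda(E)^\theta$ for measurable $E\subset\mathbb T^d$.*

(b) *$\mathbb I(t;y)\le C$ and $\mathbb I(t;j)\le\log\mu(\Lambda)+C$.*

(c) *For every shape $u$ and every $M\ge1$ there are lists $\mathcal L_u(y)\subset D_u$ of at most $M^2$ rectangles such that $\mathbb P(R|_u\notin\mathcal L_u(y)\mid t)\ll M^{-\theta}$ whenever $u\le t$.*

(d) *If $u\le t$ is a function of $t$, then $\mathbb H(R|_u\mid y,u)\le C$ and $\mathbb I(t;(y,R|_u)\mid u)\le C$.*

(e) *For every $x>0$ there are sets $\mathcal K_j(x)$ of at most $2^x$ rectangles such that $\mathbb P(R\notin\mathcal K_j(x))\ll(\log n)/x$.*

**Proof.** Fix $t$, and put $X^2:=\sum_{R\in D_t}(Sf_R)^2$ and $X_*^2:=\sum_{R\in D_t}(S^*f_R)^2$. By (3.2) and (3.3), we have $\|X\|_{p^*}\ll1$ and $\int X_*^2/V\ll1$. Hölder's inequality with the exponents (3.1) gives
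$$\mathbb P(y\in E\mid t)\le2\int_EX\cdot X_*V^{-1/2}\cdot V^{1/2}\ll\lambda(E)^\theta.$$
This is (a).

Next put $\xi_j^2:=\sum_R|(f_R,e_j^*)|^2$ and $\tilde\xi_j^2:=\sum_R|(f_R,e_j)|^2$. Since $X^2=\sum\xi_j^2|e_j|^2$, we have $\sum\xi_j^{p^*}\ll1$. By (3.3), $\sum\tilde\xi_j^2/V(j)\ll1$. The same Hölder inequality gives
$$\mathbb P(j\in E\mid t)\ll\sum_{j\in E}\xi_j\tilde\xi_j\ll\mu(E)^\theta.$$

Suppose that a variable $z$ satisfies $\mathbb P(z\in E\mid t)\ll\nu(E)^\theta$ for a measure $\nu$ of finite total mass $|\nu|$. Let $\rho_t$ be its conditional density with respect to $\nu$. Since $\nu\{\rho_t>x\}\le1/x$, we have $\mathbb P(\rho_t(z)>x\mid t)\ll x^{-\theta}$. Hence
$$\mathbb I(t;z)\le\mathbb E\log\rho_t(z)+\log|\nu|\le C+\log|\nu|.$$
Taking $\nu=\lambda$ and $\nu=\mu|_\Lambda$, we obtain (b).

Put $\omega_Q:=(W_Q/V)^\tau$ and $\Sigma_u:=\sum_{Q\in D_u}\omega_Q$. Then $\int\Sigma_u\,d\lambda\ll1$, so (a) gives
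$$\mathbb P(\Sigma_u(y)>M\mid t)\ll M^{-\theta}. \tag{3.6}$$
If $u\le t$, then $W_{R|_u}\ge1$ on $R$. By the Cauchy–Schwarz inequality and (3.3),
$$\mathbb E\big[\omega_{R|_u}(y)^{-\theta}\mid t\big]\le2\Big(\int X^2V\Big)^{1/2}\Big(\sum_{R\in D_t}\int\frac{(S^*f_R)^2}{W_{R|_u}}\Big)^{1/2}\ll1. \tag{3.7}$$
Let $\mathcal L_u(y):=\{Q\in D_u:\omega_Q(y)\ge1/M\}$ if $\Sigma_u(y)\le M$, and let the list be empty otherwise. Then (c) follows from (3.6) and (3.7).

The numbers $\omega_Q(y)/\Sigma_u(y)$ form a probability distribution on $D_u$. Gibbs' inequality, (3.6) and (3.7) therefore give
$$\mathbb H(R|_u\mid y,u)\le\mathbb E\log\frac{\Sigma_u(y)}{\omega_{R|_u}(y)}\le C.$$
Together with $\mathbb I(t;y\mid u)\le\mathbb I(t;y)$, this proves (d).

Finally, (3.5) and (d) with $u=t$ give
$$\mathbb H(R\mid j)\le\mathbb H(t)+\mathbb H(R\mid j,t,y)\le d\log n+C.$$
Take $\mathcal K_j(x):=\{R_0:\mathbb P(R=R_0\mid j)\ge2^{-x}\}$. Markov's inequality for $-\log\mathbb P(R\mid j)$ gives (e). ■

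## 4. Lower Bounds for Unconditional Bases

Condition (L) limits the information that $j$ carries about the shape $t$. We now show that (A) forces $j$ to determine each coordinate of $t$ with accuracy about $n^\gamma$.

We use Fano's inequality in the following form. Suppose that, given $Y$, a variable $Z$ has at most $K$ possible values. Suppose also that, outside an event of probability $\pi$, it lies in a set of at most $k$ values determined by $Y$. Then $\mathbb H(Z\mid Y)\le1+\log k+\pi\log K$.

**Lemma 4.1.** *Assume (A). Let $\gamma<\gamma'<1$, let $B\ge2$ be an integer, and let $n=B^N$. Then for $i=1,\dots,d$,*
$$\limsup_{N\to\infty}\frac{\mathbb H(t_i\mid j)}{\log n}\le\gamma'+\frac{C}{\sqrt{\log B}}.$$

**Proof.** Let $i=1$, and write $R=I\times R^-$ with $I$ the first side. We identify an interval $J$ with the rectangle $J\times[0,1)^{d-1}$, so that $I|_w$ and $\mathcal L_w(y)$ are defined for a depth $w$. Put $v_k:=B^k\lfloor t_1/B^k\rfloor$. Then
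$$\mathbb H(t_1\mid j)=\sum_{k=0}^{N-1}\mathbb H(v_k\mid v_{k+1},j), \tag{4.1}$$
and each term is at most $\log B$.

Fix $k$ with $\gamma'N\le k<N$, and write $h:=B^k$, $v:=v_{k+1}$. Note that $(g+\log n)/h\to0$ uniformly in $k$. Consider the variables
$$Y:=(j,\,y,\,I|_v),\qquad Y^+:=(y,\ I|_v\times R^-).$$
Each of them determines $v$.

Let $R'$ be a conditionally independent copy of $R$ given $Y$. Let $R''$ be drawn from the conditional law of $R$ given $Y^+$, independently of $(R,j,R')$ given $Y^+$. We mark the first sides and shapes of these rectangles with primes. Then:

- $(R',j,y)$ has the law of $(R,j,y)$, and $(R'',y)$ has the law of $(R,y)$;
- $t_1,t_1',t_1''\in[v,v+Bh)$ and $I|_v=I'|_v=I''|_v$;
- $R''=I''\times R^-$.

Define
$$\eta_k:=\mathbb P(t_1'\ge t_1+3h),\qquad E_k:=\{t_1'\ge t_1+3h,\ \ t_1''\ge t_1+3h\}.$$

*Step 1. Reduction to the event $E_k$.* By (3.5) and Lemma 3.4(d),
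$$\mathbb H(v_k\mid v,j)=\mathbb H(v_k\mid v,j,y)\le\mathbb H(v_k\mid Y)+C=\mathbb H(v_k\mid Y,R')+C.$$
If $|t_1-t_1'|<3h$, then $t_1'$ leaves at most seven values for $v_k$. By symmetry, the opposite event has probability $2\eta_k$. So Fano's inequality gives
$$\mathbb H(v_k\mid v,j)\le C+2\eta_k\log B. \tag{4.2}$$

Lemma 3.4(d) with $u=(v,t_2,\dots,t_d)$ gives $\mathbb H(v_k\mid Y^+)\ge\log B-C$. On the other hand, with $\pi:=\mathbb P(|t_1-t_1''|<3h)$, Fano's inequality gives
$$\mathbb H(v_k\mid Y^+)=\mathbb H(v_k\mid Y^+,R'')\le C+(1-\pi)\log B.$$
Hence $\pi\le C/\log B$.

Extend $R''$ to a pair $(R'',R''')$ that is a conditionally independent copy of $(R,R')$ given $Y^+$. By Jensen's inequality, the events $t_1'\ge t_1+3h$ and $t_1'''\ge t_1''+3h$ occur together with probability at least $\eta_k^2$. By symmetry, $t_1''\ge t_1$ on at least half of this probability. Therefore
$$\eta_k^2/2\le\mathbb P(E_k)+C/\log B. \tag{4.3}$$

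We shall prove that the average of $\mathbb P(E_k)$ over $k$ tends to zero. Let $z\ge v$ be the depth of the smallest dyadic interval containing both $I'$ and $I''$.

*Step 2. The part of $E_k$ where $z\ge t_1+h$.* Here
$$R''\subset I'|_{t_1+h}\times R^-.$$
The rectangle on the right has measure $2^{-|t|-h}$ and is determined by $R$ and $R'$. By Lemma 3.4(e), both $R$ and $R'$ belong to $\mathcal K_j(h/4)$ outside an event of probability $\ll(\log n)/h$.

Let $\Omega$ be the union of all the rectangles obtained in this way from a shape $t$, an index $j\in\Lambda_t$ and a pair $R,R'\in\mathcal K_j(h/4)$ with $R\in D_t$. This is a nonrandom set, and Lemma 3.3 gives
$$|\Omega|\le\sum_t2^{|t|+g}\,2^{h/2}\,2^{-|t|-h}=n^d2^{g-h/2}.$$
Since $R''$ has the law of $R$, (3.4) implies $\mathbb P(R''\subset\Omega)\ll|\Omega|$. Thus
$$\mathbb P(E_k,\ z\ge t_1+h)\ll\frac{\log n}{h}+n^d2^{g-h/2}\to0 \tag{4.4}$$
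uniformly in $k$.

*Step 3. The part of $E_k$ where $z<t_1+h$.* Put $w:=t_1+2h+\zeta$, where $\zeta$ is uniform on $\{0,\dots,h-1\}$ and independent of all other variables. On the event under consideration,
$$v\le w\le\min(t_1',t_1''),\qquad B^k<w-z<B^{k+1}.$$
Take the lists from Lemma 3.4(c), with the same $M$ for all $k$. Averaging over $\zeta$, we get
$$\mathbb P\big(E_k,\ I'|_w\notin\mathcal L_w(y)\big)\le\frac1h\,\mathbb E\sum_{v\le l\le t_1'}\chi_{\{I'|_l\notin\mathcal L_l(y)\}}\ll BM^{-\theta}.$$
Indeed, the sum depends only on $(R',y)$ and has at most $Bh$ terms. The same estimate holds for $I''$.

Let $Z_{l,k}$ be the set of points $y$ for which $\mathcal L_l(y)$ contains two intervals whose smallest common dyadic ancestor has depth strictly between $l-B^{k+1}$ and $l-B^k$. If both $I'|_w$ and $I''|_w$ lie in $\mathcal L_w(y)$, then $y\in Z_{w,k}$. The variable $v$ takes each of its values with probability $Bh/n$. So Lemma 3.4(a) gives
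$$\mathbb P(E_k,\ y\in Z_{w,k})\le\frac1h\,\mathbb E\sum_{v\le l<v+Bh}\chi_{\{y\in Z_{l,k}\}}\ll\frac Bn\sum_{l<n}\lambda(Z_{l,k})^\theta.$$

A list contains at most $M^4$ pairs, and each pair is counted for at most one $k$. Hence $\sum_k\lambda(Z_{l,k})\ll M^4$ for every $l$. By concavity,
$$\frac1N\sum_{\gamma'N\le k<N}\mathbb P(E_k,\ z<t_1+h)\ll BM^{-\theta}+B(M^4/N)^\theta. \tag{4.5}$$
With $M=N^{1/5}$, the right side tends to zero.

By (4.3)–(4.5) and the Cauchy–Schwarz inequality,
$$\frac1N\sum_{\gamma'N\le k<N}\eta_k\le\frac C{\sqrt{\log B}}+o(1).$$
In (4.1), bound the terms with $k<\gamma'N$ by $\log B$ and the others by (4.2). Dividing by $\log n=N\log B$ completes the proof. ■

**Theorem 4.1.** *Assume (1.1), $\alpha\ge0$ and $0<\gamma<1$. If an unconditional basis of $L_p(\mathbb T^d)$ satisfies (L), and satisfies (A) with some $b$, then $\alpha+d\gamma\ge d-1$.*

**Proof.** We have $\log\#\Lambda\ll n$, so Lemma 3.2 gives $\mu(\Lambda)\ll n^{1+\alpha}$. By Lemma 3.4(b),
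$$d\log n=\mathbb I(t;j)+\mathbb H(t\mid j)\le(1+\alpha)\log n+C+\sum_{i=1}^d\mathbb H(t_i\mid j).$$
Lemma 4.1 now yields $d\le1+\alpha+d\gamma'+C/\sqrt{\log B}$. Let $B\to\infty$ and $\gamma'\to\gamma$. ■

**Corollary 4.1.** *Assume (1.1).*

(i) *Every greedy basis $\Phi$ of $L_p(\mathbb T^d)$ satisfies*
$$\limsup_{m\to\infty}\ m^r2^{-(\log m)^\gamma}\sigma_m(F,\Phi)_p=\infty\qquad\text{for all }\ 0<\gamma<1-1/d.$$
*There is a greedy orthonormal tensor product basis satisfying (A) with $\gamma=1-1/d$ and some $b$.*

(ii) *If $\Phi$ is unconditional and $\sigma_m(F,\Phi)_p\ll m^{-r}(\log m)^a$ for some $a$, then*
$$\limsup_{m\to\infty}\frac{\log L_m(\Phi)_p}{\log\log m}\ge(d-1)\Big|\frac12-\frac1p\Big|.$$

**Proof.** Part (i) is the case $\alpha=0$ of Theorems 4.1 and 2.1. In part (ii), condition (A) holds for every $\gamma>0$, so (L) fails for every $\alpha<d-1$. ■

## 5. Bases with Tensor Product Structure

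For tensor products we can determine the order of the logarithm of the loss, and not only its exponent.

**Theorem 5.1.** *Assume (1.1), $\alpha\ge0$, $0<\gamma<1$ and $\alpha+d\gamma=d-1$. Let $\Phi=\Phi^1\times\dots\times\Phi^d$ be a tensor product of unconditional bases of $L_p(\mathbb T)$, and let $\Phi$ satisfy (L). Then there is $b_0>0$, depending on $\Phi$ and the parameters, such that (A) fails for every $b<b_0$.*

**Proof.** Suppose that (A) holds with a given $b$. Apply it to functions of $x_i$ alone, and integrate the approximants in the other variables. We see that $\Phi^i$ satisfies (A), with the same $b$, for the univariate class $MW^r_q$. So we can run the experiment of Section 3 for $\Phi^i$ in dimension one. It produces $V^i$, $\mu^i$ and $\Lambda^i$, with $g\ll bn^\gamma$ for large $n$.

Let $\ell(j)$ be the least $t$ with $j\in\Lambda_t$. For fixed $t$, at most $2^{t-2g+1}$ indices have $\ell(j)\le t-3g$. Their sets $\mathcal K_j(g)$ together contain at most $2^{t-g+1}$ intervals. By (3.4) and Lemma 3.4(e),
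$$\mathbb P(t\ge\ell(j)+3g)\ll2^{-g}+(\log n)/g.$$
Since always $t\ge\ell(j)$, Fano's inequality gives $\mathbb H(t\mid j)\le\log g+C$ for large $n$. Lemma 3.4(b) then gives
$$\mu^i(\Lambda^i)\gg n/g.$$

Now apply Lemma 3.2 to $\Phi$, the weight $W(x):=\prod V^i(x_i)$ and the set $E:=\Lambda^1\times\dots\times\Lambda^d$. We obtain
$$(n/g)^d\ll\prod_i\mu^i(\Lambda^i)=\sum_{j\in E}W(j)^\tau\ll n^{1+\alpha}=n^{d(1-\gamma)}.$$
Hence $n^\gamma\ll g\ll bn^\gamma$, with constants independent of $b$. This bounds $b$ from below. ■

## 6. Further Remarks

**Remark 6.1.** A single univariate system can serve all dimensions. In Section 2 take $g_k:=2^{\lfloor\sqrt k\rfloor}$, so that $g_k\asymp n_k/\log n_k$. Then (2.1) holds for every $\gamma<1$, and the bound $2^{CN^\gamma}$ in Lemma 2.1 becomes $2^{CN/\log N}$ for $N\ge2$. The proof of Theorem 2.1 shows that, for all parameters in (1.1), the basis $\Psi^d$ is greedy and
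$$\sup_{f\in F}\|f-G_m^p(f,\Psi^d)\|_p\ll m^{-r+C/\log\log m},\qquad m\ge4.$$
Thus a system with the property of Kamont's example can retain the optimal power of $m$ on these classes.

**Remark 6.2.** Our lower bounds exclude estimates valid for all $m$; they do not assert that the error is large for every $m$. We do not know whether Theorem 5.1 holds without the tensor product structure. For $\alpha>0$ we also do not know whether unconditionality can be dropped from Theorem 4.1. For $\alpha=0$ it is automatic.
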